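\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hM}{\hat{M}}
\newcommand{\hW}{\hat{W}}
\newcommand{\hphi}{\hat{\phi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for\\ Second-Moment Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-moment stochastic approximation methods form a class that contains Adam and Muon.
Jiang and Xiao proved that, under aiming and growth conditions, their iterates almost surely approach a ball of radius $\bar\epsilon/\mu$ around the target, where $\mu$ is the aiming constant and $\bar\epsilon$ bounds the asymptotic bias of the update.
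That proof goes through an extension of Dvoretzky's theorem.
We prove the full statement directly.
After the tail of the noise series is subtracted from the iterates, the squared distance to the target obeys one linear inequality along each sample path, and iterating this inequality finishes the proof.
The only result we quote for it is the convergence of martingales bounded in $L^2$.
\end{abstract}

\section{Introduction}

Let $G(X,\xi)$ be a random $m\times n$ matrix that depends on a parameter $X\in\R^{m\times n}$, and suppose that we seek a root of its mean $M(X)=\E_\xi[G(X,\xi)]$.
The stochastic approximation (SA) method of Robbins and Monro~\cite{RM51} takes small steps against an estimate of $M(X_t)$.
Many optimizers in deep learning also estimate a second moment $W(X)$, such as the mean of $GG^T$ or of the entrywise square of~$G$.
This paper is about the almost sure convergence of such methods.

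\subsection{Second-moment methods and their convergence}

Jiang and Xiao~\cite{JX26} write a general second-moment SA method as
\begin{equation}\label{eqn:method}
X_{t+1}=(1-\alpha_t\lambda)X_t-\alpha_t\,\phi(\hM_t,\hW_t).
\end{equation}
Here $\alpha_t\geq0$ is the step size, $\lambda\geq0$ is the weight decay, and $\hM_t,\hW_t$ are estimates of $M_t:=M(X_t)$ and $W_t:=W(X_t)$.
Suitable choices of the \emph{blending function}~$\phi$ give Adam~\cite{Adam}, Muon~\cite{Muon} and ASGO~\cite{ASGO}.
In their terminology, \eqref{eqn:method} is a \emph{practical} method, and the special case $\hM_t=M_t$, $\hW_t=W_t$ is a \emph{conceptual} method.

The practical direction is usually a biased estimate of the conceptual one, and the bias need not vanish.
The main result of Jiang and Xiao~\cite[Theorem~3.4]{JX26} bounds its effect.
If the conceptual method aims at a point $X_*$ with strength~$\mu$ and the bias is asymptotically at most~$\bar\epsilon$, then under standard conditions on growth, variance and step sizes,
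\[
\limsup_{t\to\infty}\|X_t-X_*\|\leq\bar\epsilon/\mu\qquad\text{almost surely}.
\]
Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

Their proof has three layers.
The first is a deterministic lemma, extending one of Derman and Sacks~\cite{DS59}, on recursions that involve a maximum of two terms.
The second combines this lemma with a normalized martingale and a random infinite product to extend the theorems of Dvoretzky~\cite{Dv56} and Venter~\cite{Ve66}.
The third fits~\eqref{eqn:method} to the extended theorem, through a case distinction and four auxiliary coefficient sequences.
Their earlier work on block coordinate step sizes~\cite{JX25} also relies on an extension of Dvoretzky's theorem.

\subsection{A pathwise approach to convergence analysis}

The natural first attempt is a bound of the form $\E_t[z_{t+1}]\leq(1-\mu\alpha_t)z_t+\mu\alpha_tr^2$ for the squared distance~$z_t$, where $\E_t$ denotes expectation given the past.
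This is not enough: a nonnegative process can satisfy such a bound and be almost surely unbounded~\cite[Example~1]{LXZ25}.

We show that the same bound holds \emph{without the expectation} after a small shift of the iterates.
Let $Y_t$ be the error $X_t-X_*$ with all future noise applied in advance.
The shift tends to zero, and for every $r>\bar\epsilon/\mu$,
\begin{equation}\label{eqn:contraction}
\|Y_{t+1}\|^2-r^2\;\leq\;(1-\mu\alpha_t)\bigl(\|Y_t\|^2-r^2\bigr)
\end{equation}
for all large~$t$.
The theorem follows because products of the factors $1-\mu\alpha_t$ tend to zero.

The shift is a classical device (see, e.g.,~\cite{DLM99} and Remark~\ref{rem:credit}).
Our observation is that the aiming condition leaves a margin in~\eqref{eqn:contraction} proportional to $\alpha_t(\|X_t-X_*\|^2+r^2)$, and that every error term is a vanishing fraction of this margin.
This is true wherever $X_t$ lies.
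We therefore need no preliminary proof that the iterates are bounded, and no distinction between the inside and the outside of the ball.

\subsection{Outline}

Section~\ref{sec:framework} lists the assumptions.
Section~\ref{sec:analysis} proves the theorem and then records some further consequences of the proof.
Section~\ref{sec:conclusion} compares the argument with other approaches and describes its limits.

\section{Aiming, growth and deviation conditions}
\label{sec:framework}

We work in the setting of~\cite[Section~3]{JX26}.
Let $(\cF_t)_{t\geq0}$ be a filtration such that $X_t$ is $\cF_t$-measurable and the direction $\hphi_t:=\phi(\hM_t,\hW_t)$ is $\cF_{t+1}$-measurable.
Write $\E_t[\cdot]=\E[\,\cdot\mid\cF_t]$.
As in~\cite{JX26}, the conditional mean $\E_t[\hphi_t]$ is understood to exist and be finite.
The \emph{noise} and the \emph{deviation} at step~$t$ are
\[
N_t:=\hphi_t-\E_t[\hphi_t],
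\qquad
\epsilon_t:=\bigl\|\E_t[\hphi_t]-\phi(M_t,W_t)\bigr\|.
\]
The two assumptions below are those of Jiang and Xiao. The first concerns the exact moments and the second concerns the estimators.

\begin{assumption}[Aiming and growth]\label{assum:aiming}
For some $X_*\in\R^{m\times n}$ and constants $\mu>0$ and $L,C\geq0$, every $X\in\R^{m\times n}$ satisfies
\begin{align}
\bigl\langle\phi(M(X),W(X))+\lambda X,\,X-X_*\bigr\rangle&\geq\mu\|X-X_*\|^2,\label{eqn:aiming}\\
\bigl\|\phi(M(X),W(X))\bigr\|&\leq L\|X-X_*\|+C.\label{eqn:growth}
\end{align}
\end{assumption}

\begin{assumption}[Asymptotic deviation]\label{assum:deviation}
For some constant $\bar\epsilon\geq0$, we have $\limsup_{t\to\infty}\epsilon_t\leq\bar\epsilon$ almost surely.
\end{assumption}

\section{A direct convergence analysis}
\label{sec:analysis}

\subsection{Convergence of practical methods}

The following is~\cite[Theorem~3.4]{JX26}, except that we omit the hypothesis $\E[\|X_0\|^2]<\infty$, which is not needed.

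\begin{theorem}[Jiang and Xiao]\label{thm:main}
Let $\{X_t\}$ follow~\eqref{eqn:method} under Assumptions~\ref{assum:aiming} and~\ref{assum:deviation}. Assume also that
\begin{enumerate}[label=(\alph*)]
\item for some constant~$b$ and every $t\geq0$, we have $\E_t[\|N_t\|^2]\leq b$ almost surely;
\item the $\alpha_t\geq0$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{enumerate}
Then
\[
\limsup_{t\to\infty}\|X_t-X_*\|\leq\frac{\bar\epsilon}{\mu}\qquad\text{almost surely}.
\]
\end{theorem}

We use one textbook fact, the convergence of martingales bounded in~$L^2$, and apply it only to the noise.
It is also an ingredient of the original proof.

\begin{lemma}[{\cite[Section~12.1]{Wi91}}]\label{lem:martingale}
For $t\geq0$, let $w_t$ be a real $\cF_{t+1}$-measurable random variable with $\E_t[w_t]=0$.
If $\sum_t\E[w_t^2]<\infty$, then $\sum_tw_t$ converges almost surely.
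\end{lemma}

\begin{remark}\label{rem:credit}
Controlling the noise first and then arguing on a fixed sample path is the approach of Kushner and Clark~\cite{KC78}; recent uses include~\cite{KR24,KRV25}.
The shift by the tail of the noise series appears, for example, in the treatment of Robbins--Monro procedures by Delyon, Lavielle and Moulines~\cite{DLM99}, for iterates in a compact set, a continuous mean field and a vanishing bias.
The split of the update into conditional mean and noise, and the use of the Cauchy--Schwarz and Young inequalities on the bias, are as in~\cite{JX26}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $Z_t:=X_t-X_*$ and $H_t:=\E_t[\hphi_t]+\lambda X_t$, the method reads
\[
Z_{t+1}=Z_t-\alpha_tH_t-\alpha_tN_t.
\]
Since $\E_t[N_t]=0$ and $\E[\|\alpha_tN_t\|^2]\leq b\alpha_t^2$, Lemma~\ref{lem:martingale} applied to each entry shows that $\sum_t\alpha_tN_t$ converges almost surely.
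Fix a sample path on which this series converges and $\limsup_t\epsilon_t\leq\bar\epsilon$.
Let $R_t:=\sum_{s\geq t}\alpha_sN_s$ and $Y_t:=Z_t-R_t$. Then
\[
R_t\to0\qquad\text{and}\qquad Y_{t+1}=Y_t-\alpha_tH_t.
\]

Fix $r>\bar\epsilon/\mu$.
Expanding $\|Y_t-\alpha_tH_t\|^2$ shows that~\eqref{eqn:contraction} holds whenever
\[
2\langle H_t,Y_t\rangle-\mu\|Y_t\|^2+\mu r^2\;\geq\;\alpha_t\|H_t\|^2.
\]
On substituting $Y_t=Z_t-R_t$, this condition becomes
\begin{equation}\label{eqn:margin}
2\langle H_t,Z_t\rangle-\mu\|Z_t\|^2+\mu r^2
\;\geq\;
\alpha_t\|H_t\|^2+2\langle H_t-\mu Z_t,R_t\rangle+\mu\|R_t\|^2.
\end{equation}
We compare both sides with $v_t:=\|Z_t\|^2+r^2$, using that $H_t$ is at distance $\epsilon_t$ from $\phi(M_t,W_t)+\lambda X_t$.
By~\eqref{eqn:aiming} we have $\langle H_t,Z_t\rangle\geq\mu\|Z_t\|^2-\epsilon_t\|Z_t\|$.
As $2r\|Z_t\|\leq v_t$, the left side of~\eqref{eqn:margin} is at least
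\begin{equation}\label{eqn:left}
\mu v_t-2\epsilon_t\|Z_t\|\;\geq\;\Bigl(\mu-\frac{\epsilon_t}{r}\Bigr)v_t.
\end{equation}
By~\eqref{eqn:growth} we have $\|H_t\|\leq(L+\lambda)\|Z_t\|+C+\lambda\|X_*\|+\epsilon_t$.
Since $\{\epsilon_t\}$ is bounded and $\sqrt{v_t}\geq\max\{\|Z_t\|,r\}$ with $r>0$, this gives $\|H_t\|\leq K\sqrt{v_t}$ for some $K$ independent of~$t$.
The right side of~\eqref{eqn:margin} is therefore at most
\begin{equation}\label{eqn:right}
\Bigl(K^2\alpha_t+2(K+\mu)\frac{\|R_t\|}{r}+\mu\frac{\|R_t\|^2}{r^2}\Bigr)v_t.
\end{equation}

The coefficient of $v_t$ in~\eqref{eqn:right} tends to zero, whereas the coefficient $\mu-\epsilon_t/r$ in~\eqref{eqn:left} has limit inferior at least $\mu-\bar\epsilon/r>0$.
Hence there is a~$T$ such that~\eqref{eqn:contraction} holds and $\mu\alpha_t\leq1$ for all $t\geq T$.
Iterating~\eqref{eqn:contraction} gives
\[
\|Y_t\|^2-r^2\;\leq\;\bigl(\|Y_T\|^2-r^2\bigr)\prod_{s=T}^{t-1}(1-\mu\alpha_s),\qquad t\geq T,
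\]
and the product tends to zero because $\sum_s\alpha_s=\infty$.
Thus $\limsup_t\|Z_t\|=\limsup_t\|Y_t\|\leq r$.
Letting $r$ decrease to $\bar\epsilon/\mu$ completes the proof.
\end{proof}

\subsection{Conceptual methods and heavy-tailed noise}

Conditions (a) and (b) entered the proof only through three properties of the sample path.
We record this as a separate statement.

\begin{corollary}[Pathwise form]\label{cor:pathwise}
Let $\{X_t\}$ follow~\eqref{eqn:method} under Assumption~\ref{assum:aiming}, with nonnegative and possibly random step sizes.
On every sample path where $\alpha_t\to0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_tN_t$ converges,
\[
\limsup_{t\to\infty}\|X_t-X_*\|\leq\frac1\mu\,\limsup_{t\to\infty}\epsilon_t.
\]
\end{corollary}

\begin{proof}
We may assume that $\bar\epsilon:=\limsup_t\epsilon_t$ is finite on the given path.
The proof of Theorem~\ref{thm:main} then applies unchanged from the definition of $R_t$ onward.
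\end{proof}

The corollary has two immediate applications.
\begin{itemize}
\item \emph{Conceptual methods.}
With exact moments we have $N_t=0$ and $\epsilon_t=0$.
So Assumption~\ref{assum:aiming} gives $X_t\to X_*$ whenever $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.
This contains~\cite[Theorem~3.1]{JX26}, which has a separate proof there.

\item \emph{Heavy-tailed noise.}
Let $1<p\leq2$.
Theorem~\ref{thm:main} remains true with $\E_t[\|N_t\|^p]\leq b$ in~(a) and $\sum_t\alpha_t^p<\infty$ in place of $\sum_t\alpha_t^2<\infty$ in~(b).
Indeed, by Chow's theorem~\cite[Theorem~2.17]{HH80}, a series of real martingale differences $w_t$ converges almost surely on the event $\{\sum_t\E_t[|w_t|^p]<\infty\}$, and we apply this to the entries of $\alpha_tN_t$.
For convergence to a point under moment conditions of this kind, see~\cite{KRV25,NNNM26}.
\end{itemize}

\section{Conclusion and discussion}
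\label{sec:conclusion}

We have proved the theorem of Jiang and Xiao from the convergence of the noise series and the single inequality~\eqref{eqn:contraction}.
The extended Dvoretzky theorem and its supporting lemma are not used, and nothing of comparable generality is proved in their place.
The radius is the same as theirs, and their example~\cite[Appendix~B]{JX26} attains it.

We know of no other proof of this theorem in the literature.
The closest alternative techniques are the following.
\begin{itemize}
\item \emph{Almost supermartingales.}
Robbins and Siegmund~\cite{RS71} derive a version of Dvoretzky's theorem from their convergence theorem for almost supermartingales.
Liu, Xie and Zhang~\cite[Section~3]{LXZ25} obtain convergence to a bounded set by applying that theorem to the squared distance from the set.
They assume an almost sure bound on the increments, which condition~(a) does not supply; a related truncation without that bound is used in~\cite{NNNM26}.
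A proof of Theorem~\ref{thm:main} along these lines needs a truncated Lyapunov function, a conditional drift estimate for it, the Robbins--Siegmund theorem, and an argument that the limit is zero.
Our proof uses the plain squared norm and reads the bound off a product.

\item \emph{Pathwise arguments for contractions.}
Karandikar, Rao and Vidyasagar~\cite{KRV25} also separate the noise from the dynamics without assuming bounded iterates.
They prove convergence to a point under a contraction condition that forces the mean direction to be $O(\|X-X_*\|)$.
This excludes a persistent bias, as well as the sign and orthogonalization maps allowed by the constant~$C$ in~\eqref{eqn:growth}.

\item \emph{Differential inclusions.}
Paul, Shenoy and Mahindrakar~\cite{PSM26} treat persistent bias through input-to-state stability of a limiting inclusion.
They allow more general Lyapunov functions, but boundedness of the iterates is either assumed or proved separately under a global Lipschitz condition.
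\end{itemize}

The argument has two limitations, which the original theorem shares.
\begin{itemize}
\item It is asymptotic. The time $T$ after which~\eqref{eqn:contraction} holds depends on the future of the sample path, and Assumption~\ref{assum:deviation} gives no control over it.
\item It takes the aiming condition and the deviation bound as given. For a particular optimizer these must still be checked. The deviation bounds for Muon and ASGO in~\cite[Sections~4 and~5]{JX26} can be used with Theorem~\ref{thm:main} exactly as before.
\end{itemize}

\end{document}
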